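\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\viol}{viol}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{lm}{Lemma}
\newtheorem{theorem}[lm]{Theorem}
\newtheorem{cor}[lm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lm]{Definition}
\newtheorem{qq}[lm]{Problem}
\newtheorem{eg}[lm]{Example}

\title{Unbudgeted Opinion Susceptibility with Short Rational Data:\\ Exact Solutions in Subcubic Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The opinions in a social network can be shifted by changing how easily its members are persuaded. When any number of agents may be targeted, an optimal intervention of this kind can be found in polynomial time. However, the right choice for an agent may depend on an exponentially small quantity, and equilibrium opinions may have linearly many digits. We therefore ask:

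\begin{quotation}
How many bit operations are needed to minimize (or maximize) the sum of equilibrium opinions exactly?
\end{quotation}

Consider $n$ agents and $m$ edges, with positive lower bounds on the resistances and rational data of polylogarithmic length. The bounds that follow directly from earlier methods are at least cubic in $n$. For undirected networks we compute an optimal intervention, its value and all of its equilibrium opinions exactly in $\Ot(mn)$ expected bit operations. For arbitrary directed networks we do so deterministically in $\Ot(n^{2.77})$ bit operations. On sparse undirected networks the exponent is optimal: the opinions can occupy $\Omega(n^2)$ bits, and under the $k$-cycle hypothesis the value alone takes $n^{2-o(1)}$ time when edges are weighted.
\end{abstract}

\section{Introduction}

People differ in how readily they give way to those around them, and social psychologists have documented ways in which this readiness can be changed \cite{asch,cialdini}. Abebe, Kleinberg, Parkes and Tsourakakis \cite{akpt} turned this observation into an optimization problem in the model of DeGroot \cite{degroot} and Friedkin and Johnsen \cite{fj}. Every agent has an innate opinion and a resistance to persuasion. A planner picks each resistance from a given range, aiming to make the sum of the equilibrium opinions as small, or as large, as possible.

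The main theorem of \cite{akpt} says that this \emph{unbudgeted} problem is solvable in polynomial time. Its proof relied on convexity. Chan, Liang and Sozio \cite{cls,journal} showed that the objective need not be convex, and established the theorem by a local search that changes each resistance at most once.

Each move of that search depends on the sign of an affine function of an equilibrium. Even on a path, this function can be exponentially small (Example~\ref{eg:path}), and the equilibrium consists of fractions with $\Theta(n)$ digits. A count of arithmetic operations can therefore understate the cost of an exact solution by a factor of $n$. This leads to the following question.

\begin{tcolorbox}
\begin{qq}
Given a network, innate opinions, and a range of resistances for every agent, how many bit operations does it take to find an exactly optimal intervention and the opinions it produces?
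\end{qq}
\end{tcolorbox}

Suppose that there are $n$ agents and $m\ge n$ edges, and that all input numbers have polylogarithmic length. Local search with exact rank-one updates takes $\Ot(n^4)$ bit operations. Solving each of its linear systems by high-order lifting \cite{storjohann} gives $n^{\omega+1+o(1)}$, where $\omega$ is the exponent of matrix multiplication. On undirected graphs, solving each system by iterative refinement \cite{wan} with a Laplacian solver gives $\Ot(mn^2)$. One obtains the same bound by running a nearly linear-time approximation method such as \cite{cpw} on $\Ot(n)$-bit numbers until its error is exponentially small. The best bound that we can assemble directly from earlier work is thus about $\min\{mn^2,n^{\omega+1}\}$. This is at least $n^3$ on every graph, whatever the value of $\omega$.

\spara{The Present Work.} For inputs of this length, with positive lower bounds on the resistances, we solve the minimization and maximization problems exactly in
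\[
\Ot(mn)\ \text{ expected bit operations on undirected networks},
\]
and deterministically in
\[
\Ot(n^{2.77})\ \text{ bit operations on all directed networks}.
\]
Edges may be weighted and each agent may have its own range. The first bound saves a factor of $n$. It equals the cost of computing the equilibrium of a \emph{single} resistance vector exactly by iterative refinement. Theorem~\ref{thm:main} gives the full statement, including a nearly linear bound on memory.

The first idea is to pay for precision once during the whole search. If all profitable moves have tiny gain, then the current equilibrium already agrees with the optimal one to many digits, and no later move disturbs that agreement. We can thus interleave the moves with one pass through the digits, keeping only a short scaled residual. The number of moves and the number of digits are then added rather than multiplied.

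On a dense network this still costs $n^2$ per digit and $n^2$ per move. To get below $n^3$ we produce about $n^{0.235}$ digits at a time by rectangular matrix multiplication. The matrices needed for this are read off an approximate inverse, which we maintain lazily as the resistances change.

Finally, we show that the exponent on sparse undirected networks cannot be improved. This is unconditional if the equilibrium opinions are written out as fractions. If only the optimal value is wanted, it holds for weighted networks under the $k$-cycle hypothesis. We prove no lower bound for finding the resistances alone.

\section{Model}
\label{sec:model}

The agents are $V=[n]$. Agent $i$ gives an integer weight $w_{ij}\ge0$ to agent $j$, and $d_i=\sum_jw_{ij}\ge1$. We write $m$ for the number of nonzero weights and put $P_{ij}=w_{ij}/d_i$. The network is \emph{undirected} if $w_{ij}=w_{ji}$. Agent $i$ has an \emph{innate opinion} $s_i\in[0,1]$ and a \emph{resistance} $\alpha_i\in[\ell_i,u_i]$, where $0<\ell_i\le u_i\le1$. We call such a vector $\alpha$ \emph{feasible}, and we set $\ell=\min_i\ell_i$. The setting of \cite{akpt} is that of an unweighted undirected graph with a common range.

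In each round, an agent puts weight $\alpha_i$ on its innate opinion and weight $1-\alpha_i$ on the average opinion of its neighbors. Let $A=\diag(\alpha)$ and $\Gamma=I-A$.

\begin{defi}
The \emph{equilibrium}, the \emph{total sum of opinions} and the vector of \emph{gaps} are
\[
z(\alpha)=(I-\Gamma P)^{-1}As,\qquad f(s,\alpha)=\vec1^{\,T}z(\alpha),\qquad y(\alpha)=Pz(\alpha)-s .
\]
In particular, $z(\alpha)=s+\Gamma y(\alpha)$.
\end{defi}

\begin{tcolorbox}
\begin{qq}[Exact Opinion Minimization]
\label{probmin}
Find a feasible $\alpha^*$ that minimizes $f(s,\alpha)$. Output $\alpha^*$, the value $\OPT=f(s,\alpha^*)$, and the entries of $z^*=z(\alpha^*)$ as fractions.
\end{qq}
\end{tcolorbox}

\emph{Exact Opinion Maximization} is the same problem with the direction reversed.

The numbers $s_i,\ell_i,u_i$ are given as fractions. Let $U\ge2$ be an integer that bounds $n$, every $d_i$, and all of their denominators. \emph{Throughout, $\Ot(\cdot)$ hides a fixed polynomial in $\log U$.} Our bounds hold for every $U$; the comparisons in the introduction concern the case in which $\log U$ is polylogarithmic in $n$. We count bit operations on a random access machine with logarithmic cost, using fast integer arithmetic. Unmarked norms are $\infty$-norms. Since $\ell\ge1/U$, the Neumann series shows that for feasible $\alpha$
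\begin{equation}
\label{eq:norm}
(I-\Gamma P)^{-1}\ge0\ \text{ entrywise},\qquad \|(I-\Gamma P)^{-1}\|\le U .
\end{equation}
For two feasible vectors we have $z(\alpha')-z(\alpha)=\Gamma'P\,(z(\alpha')-z(\alpha))+(\Gamma'-\Gamma)y(\alpha)$, so
\begin{equation}
\label{eq:diff}
z(\alpha')-z(\alpha)=(I-\Gamma'P)^{-1}(\Gamma'-\Gamma)\,y(\alpha).
\end{equation}
Thus the sign of an agent's gap tells us in which direction to move its resistance. The next example shows how small the gap can be.

\begin{eg}
\label{eg:path}
Take the path $1,2,\dots,n$ with common range $[1/2,3/4]$. Let $s_1\in\{0,1\}$, and let $s_j=1/2$ for $j\ge2$. Then $z_j(\alpha)-1/2=(s_1-1/2)\pi_j$, where $\pi_j$ is the probability that a random walk from $j$, halting at each visit to $i$ with probability $\alpha_i$, halts at agent $1$. For all feasible $\alpha$ we have $0<\pi_j\le2^{1-j}$. By \eqref{eq:diff}, the minimizer has $\alpha_n=3/4$ if $s_1=1$ and $\alpha_n=1/2$ if $s_1=0$, although $|y_n|\le2^{1-n}$ in both cases. Moreover $0<|z_j^*-1/2|\le2^{-j}$, so the denominator of $z^*_j$ is at least $2^{j-1}$. The output of Problem~\ref{probmin} therefore has $\Omega(n^2)$ bits.
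\end{eg}

For a set $L\subseteq V$ of \emph{lowered} agents, let $\alpha^L_i=\ell_i$ for $i\in L$ and $\alpha^L_i=u_i$ otherwise. Call $L$ \emph{safe} if $y_i(\alpha^L)\le0$ for all $i\in L$. Let $\viol(L)$ be the least $v\ge0$ such that $y_i(\alpha^L)\ge-v$ for all $i\notin L$. The following is a quantitative form of the local search analysis of \cite{cls,journal}.

\begin{lm}
\label{lm:safe}
Let $L$ be safe.
\begin{itemize}
\item[(i)] Every feasible $\alpha'$ satisfies $z(\alpha')\ge z(\alpha^L)-U\viol(L)\vec1$.
\item[(ii)] If $i\notin L$ and $y_i(\alpha^L)<0$, then $L\cup\{i\}$ is safe and $z(\alpha^{L\cup\{i\}})\le z(\alpha^L)$.
\end{itemize}
Consequently $z^*\le z(\alpha')$ for all feasible $\alpha'$, and a safe set with $\viol(L)=0$ is optimal.
\end{lm}

\begin{proof}
Use \eqref{eq:diff} with $\alpha=\alpha^L$. Entry $i$ of $(\Gamma'-\Gamma)y(\alpha)$ is $(\ell_i-\alpha_i')y_i\ge0$ for $i\in L$, and $(u_i-\alpha'_i)y_i\ge-\viol(L)$ for $i\notin L$. Now (i) follows from \eqref{eq:norm}. In (ii) the only possibly nonzero entry is $(u_i-\ell_i)y_i\le0$, so no opinion and no gap increases. Starting from the empty set and applying (ii) at most $n$ times, we reach a safe set with no violation. By (i), its equilibrium is least in every coordinate.
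\end{proof}

\section{Unbudgeted Opinion Optimization}

We first reduce minimization to a sequence of linear problems with short data. We then solve that sequence in two ways, one for sparse and one for dense networks, and finish with maximization.

\subsection{Unbudgeted Opinion Minimization}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, Exact Opinion Minimization can be solved
\begin{itemize}
\item[(a)] on undirected networks, by a randomized algorithm that is always correct, in $\Ot(mn)$ expected bit operations;
\item[(b)] on all networks, deterministically, in $\Ot(mn/\ell)$ bit operations;
\item[(c)] on all networks, deterministically, in $\Ot(n^{2.77})$ bit operations.
\end{itemize}
If only $\alpha^*$ and $\OPT$ are required, then (a) and (b) use $\Ot(m)$ bits of memory.
\end{theorem}

All three parts use the same search, which has an integer parameter $p\ge1$. Phase $t=0,1,\dots$ works at scale $\eps=2^{-pt}$. It has a set $L$, the resistances $\alpha=\alpha^L$, and an approximation $x\in\eps\Z^n$ of $z(\alpha)$. The vector $x$ becomes long, but the search never reads it. It uses only the scaled residual and the scaled gaps
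\begin{equation}
\label{eq:state}
\rho=\frac{As+\Gamma Px-x}{\eps},\qquad \eta=\frac{Px-s}{\eps}.
\end{equation}
Define $G(\alpha)=P(I-\Gamma P)^{-1}$. Then $\|G(\alpha)\|\le U$ and $(I-\Gamma P)^{-1}=I+\Gamma G(\alpha)$. Since $(I-\Gamma P)(z(\alpha)-x)=\eps\rho$, we obtain
\begin{equation}
\label{eq:read}
\frac{z(\alpha)-x}{\eps}=\rho+\Gamma G(\alpha)\rho,\qquad \frac{y(\alpha)}{\eps}=\eta+G(\alpha)\rho .
\end{equation}
An agent outside $L$ is either \emph{open} or \emph{closed}. We store $\eta_i$ only for open agents. The values of $\rho$ and $\eta$ are stored exactly.

\begin{tcolorbox}[title=Local Search with Increasing Precision]
Start with $L=\emptyset$, $x=0$, $\rho=As$, $\eta=-s$, and all agents open. Run $T=\lceil 13n\log_2U/p\rceil$ phases, each as follows.
\begin{enumerate}
\item \emph{Close} every open agent with $\eta_i>3U$.
\item \emph{Query:} compute $v$ with $\|v-G(\alpha^L)\rho\|\le2^{-p-1}$.
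\item \emph{Move:} if some open agent has $\eta_i+v_i<-2^{-p}$, pick one such $i$, add it to $L$, set $\rho_i\leftarrow\rho_i+(u_i-\ell_i)\eta_i$, and return to step 2.
\item \emph{Rescale:} let $h$ be $\rho+\Gamma v$ rounded to the nearest multiples of $2^{-p}$. Record the increment $x\leftarrow x+\eps h$. Set $\rho\leftarrow2^p(\rho+\Gamma Ph-h)$, and set $\eta_i\leftarrow2^p(\eta_i+(Ph)_i)$ for open $i$.
\end{enumerate}
Return $\alpha^L$.
\end{tcolorbox}

Substituting into \eqref{eq:state} shows that steps 3 and 4 keep $\rho$ and $\eta$ correct. Let $q_i\le U^4$ be the product of $d_i$ and the denominators of $s_i$, $\ell_i$ and $u_i$. As $1/\eps$ and $x/\eps$ are integral, $q_i\rho_i$ and $q_i\eta_i$ are always integers. The next lemma shows that these integers stay short.

\begin{lm}
\label{lm:inv}
At the start of every phase, and after the last one with $\eps=2^{-pT}$,
\begin{equation}
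\label{eq:inv}
L\text{ is safe},\qquad \viol(L)\le2\eps,\qquad \|x-z(\alpha^L)\|\le\eps .
\end{equation}
At every query, $\|x-z(\alpha^L)\|\le3U\eps$, $\|\rho\|\le6U$, and $|\eta_i|\le3U$ for all open $i$.
\end{lm}

\begin{proof}
Initially $\eps=1$, and \eqref{eq:inv} holds because opinions lie in $[0,1]$. Suppose that it holds at the start of a phase, with lowered set $L_0$.

When step 3 lowers an agent, \eqref{eq:read} shows that its gap is negative. By Lemma~\ref{lm:safe}, every set $L$ of this phase is safe and satisfies
\[
z(\alpha^{L_0})-2U\eps\vec1\ \le\ z^*\ \le\ z(\alpha^L)\ \le\ z(\alpha^{L_0}).
\]
Hence both $z^*$ and $z(\alpha^L)$ are within $(2U+1)\eps\le3U\eps$ of $x$. Since $\|I-\Gamma P\|\le2$, we get $\|\rho\|\le6U$. An open agent has $\eta_i\ge y_i(\alpha^{L_0})/\eps-1\ge-3$, and it has $\eta_i\le3U$ by step 1.

If agent $i$ is closed in this phase, then for \emph{every} feasible $\alpha$,
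\[
y_i(\alpha)\ \ge\ (Pz^*-s)_i\ \ge\ \eps(\eta_i-3U)\ >\ 0 .
\]
So a closed agent never contributes to the violation, now or later. When step 4 is reached, each open agent has $y_i(\alpha^L)/\eps\ge-2^{-p}-2^{-p-1}$, and therefore $\viol(L)\le2\cdot2^{-p}\eps$. Finally, by \eqref{eq:read}, the query and the rounding each contribute at most $2^{-p-1}\eps$ to $\|x+\eps h-z(\alpha^L)\|$. This is \eqref{eq:inv} at the next scale.
\end{proof}

\begin{lm}
\label{lm:exact}
Let $p\le n$. The search makes at most $n$ moves and $n+T$ queries, and it returns an optimal vector. The fractions $z_i^*$ and $\OPT$ can then be computed in $\Ot(n^2)$ further bit operations. For $\OPT$ it suffices to know $\vec1^{\,T}x$.
\end{lm}

\begin{proof}
Each query is followed by a move or by the end of a phase, and $L$ only grows. For the final $\alpha$, the matrix $B=\diag(q)(I-\Gamma P)$ is integral and its rows have $1$-norm at most $2U^4\le U^5$. Thus $|\det B|\le U^{5n}$. The vector $Bz(\alpha)=\diag(q)As$ is integral, so every $z_i(\alpha)$ is a multiple of $1/\det B$, and $y_i(\alpha)$ is a multiple of $1/(q_i\det B)$. A nonzero gap therefore has absolute value at least $U^{-9n}$. At the end $\eps\le U^{-13n}$, so \eqref{eq:inv} forces $\viol(L)=0$. By Lemma~\ref{lm:safe}, $\alpha$ is optimal.

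Each recorded $h$ has entries of $O(p+\log U)$ bits. Adding the increments from the least significant one upward produces a coordinate of $x$ in $\Ot(n)$ bit operations. The numbers $z_i^*$ and $\OPT$ have denominators at most $Q=U^{5n}$, and $x_i$ and $\vec1^{\,T}x$ approximate them within $n\eps<1/(2Q^2)$. Each is then the unique such fraction, and the fast continued fraction algorithm \cite{schonhage} finds it in $\Ot(n)$ bit operations.
\end{proof}

Our queries will return fractions of $\Ot(p)$ bits. Apart from the queries and one exact product $Ph$ per phase, every step then costs $\Ot(np)$ bit operations.

\subsection{Sparse Networks}

We use the following result on Laplacian solvers \cite{st,kosz}; the finite-precision analysis is in \cite{kosz}. Let $M$ be a symmetric, diagonally dominant, positive definite integer matrix with $O(m)$ nonzero entries. Let $b$ be an integer vector, and let all entries of $M$ and $b$ be bounded by $U^{O(1)}$. For any constant $c$, in $\Ot(m)$ bit operations one can compute a vector that, with probability at least $1/2$, approximates $M^{-1}b$ with relative error $U^{-c}$ in the $M$-norm.

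\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Take $p=1$. There are $\Ot(n)$ phases and queries, and a product $Ph$ costs $\Ot(m)$. To answer a query it suffices to approximate $e=(I-\Gamma P)^{-1}\rho$ within $1/4$ and multiply by $P$. Lemma~\ref{lm:inv} gives $\|e\|\le3U$.

For (b), iterate $\hat e\leftarrow\rho+\Gamma P\hat e$ from zero, rounding each iterate to $O(\log U)$ bits with error at most $1/(8U)$. After $r$ rounds the error is at most $3U(1-\ell)^r+1/8$. So $O(\ell^{-1}\log U)$ rounds suffice, each of cost $\Ot(m)$.

For (a), we first round the system. Let $\Lambda=64U^2$. Put $k_i=\lceil\Lambda/(1-\alpha_i)\rceil$ if $\alpha_i<1$, and $k_i=\Lambda^2$ otherwise. Then $\Lambda<k_i\le\Lambda^2$, and $\tilde\Gamma=\diag(\Lambda/k_i)$ satisfies $\|\tilde\Gamma-\Gamma\|\le1/\Lambda$. In particular $\|(I-\tilde\Gamma P)^{-1}\|\le2U$. Let $\tilde\rho$ be $\rho$ rounded to multiples of $1/\Lambda$, and let $(I-\tilde\Gamma P)\tilde e=\tilde\rho$. From
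\[
(I-\tilde\Gamma P)(\tilde e-e)=\tilde\rho-\rho+(\tilde\Gamma-\Gamma)Pe
\]
we get $\|\tilde e-e\|\le2U(1+3U)/\Lambda\le1/8$. Multiplying row $i$ of the rounded system by $\Lambda k_id_i$ gives
\[
\Lambda k_id_i\,\tilde e_i-\Lambda^2\sum_jw_{ij}\tilde e_j=k_id_i\,\Lambda\tilde\rho_i .
\]
This system is integral, symmetric and strictly diagonally dominant. Its entries are bounded by $U^{O(1)}$ and its eigenvalues lie in $[1,U^{O(1)}]$. Run the solver with a large enough $c$, round its output $\hat e$ to $O(\log U)$ bits, and test exactly whether
\[
\|\tilde\rho-(I-\tilde\Gamma P)\hat e\|\le\frac1{16U}.
\]
The test passes with probability at least $1/2$, and we repeat until it does. Passing certifies $\|\hat e-\tilde e\|\le1/8$. So every query is answered correctly at expected cost $\Ot(m)$.

Lemma~\ref{lm:exact} now gives both running times. If $z^*$ is not required, we discard each $h$ after updating $\vec1^{\,T}x$, a number of $\Ot(n)$ bits. By Lemma~\ref{lm:inv} the rest of the state takes $\Ot(n)$ bits, and a query needs $\Ot(m)$.
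\end{proof}

\subsection{Dense Networks}

We use three bounds on matrix multiplication. Two $n\times n$ matrices can be multiplied in $O(n^{2.38})$ operations \cite{cw}. A product with dimensions $n,n,n^{0.3}$, in any order, takes $n^{2+o(1)}$ operations, and one with dimensions $n,n,n^{0.5302}$ takes $O(n^{2.061})$ \cite{legall}. These are recursive bilinear algorithms that lengthen integers by $O(\log n)$ bits. On $b$-bit entries, their bit cost is thus larger by a factor $\Ot(b)$. In this subsection
\[
p=\lceil n^{0.235}\rceil,\qquad K=\lceil n^{0.5302}\rceil .
\]

We note two standard consequences. First, $P$ can be applied exactly to a vector of $\Ot(p)$-bit dyadic numbers in $\Ot(n^{2+o(1)})$ bit operations: write the digits of the vector as $\Ot(p)$ columns, multiply by $(w_{ij})$, and recombine. Second, if a matrix $Y$ of order $k\le n$ has $\|Y\|,\|Y^{-1}\|\le U^{O(1)}$, then $\Ot(p)$ bits of $Y^{-1}$ can be found in $\Ot(k^{2.38}p)$ bit operations. Indeed, $Z=Y^T/U^{c}$ has $\|I-YZ\|_2\le1-U^{-O(1)}$ for a suitable constant $c$. Each Newton step $Z\leftarrow Z(2I-YZ)$ squares $I-YZ$, up to the rounding error of that step, so $O(\log U)$ steps suffice.

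Multiplying a vector by a $p$-bit inverse directly costs $n^2p$, which is $n^3$ over all phases. The following form of Storjohann's high-order lifting \cite{storjohann} avoids this by using only a few short windows of the digits of the inverse.

\begin{lm}
\label{lm:lift}
Let $H=U^8$ and let $b=\Ot(p)$ be a positive integer. Let $B$ be an $n\times n$ integer matrix with $\|B\|,\|B^{-1}\|\le H$, and suppose that the entries of $B^{-1}$ are known within $2^{-b}/(32nH^2)$. After $\Ot(n^2p)$ bit operations of preprocessing, for any $r\in\Z^n$ with $\|r\|\le H$ we can compute $B^{-1}r$ within $2^{-b}$ in $\Ot(n^{2+o(1)})$ bit operations.
\end{lm}

\begin{proof}
For each power of two $k\le b$, extract a matrix $F_k$ with $O(\log U)$-bit entries that agrees with $2^kB^{-1}$ modulo $1$, up to an entrywise error of $1/(16nH^2)$. Also keep an $O(\log U)$-bit approximation of $B^{-1}$ with the same error.

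Let $\xi=B^{-1}r$. For $0\le t\le b$ we construct an integer vector $r_t$ and an $O(\log U)$-bit vector $\hat\varphi_t$ such that $\varphi_t=B^{-1}r_t$ satisfies
\[
\varphi_t\equiv2^t\xi\pmod{\Z^n},\qquad \|\hat\varphi_t-\varphi_t\|\le\frac1{16H},\qquad\|r_t\|\le H,
\]
and $\|\varphi_t\|\le1$ for $t\ge1$. Start with $r_0=r$, and obtain $\hat\varphi_0$ from the short approximation of $B^{-1}$.

Given $r_t$, let $\hat\varphi_{t+k}$ be $F_kr_t$ reduced modulo $1$ into $[-1/2,1/2]^n$. Since $r_t$ is integral, some vector $\varphi\equiv2^kB^{-1}r_t\equiv2^{t+k}\xi$ lies within $1/(16H)$ of $\hat\varphi_{t+k}$. Then $\|\varphi\|\le1$, and $B\varphi$ is an integer vector within $1/16$ of $B\hat\varphi_{t+k}$. Rounding the latter gives $r_{t+k}=B\varphi$. Thus two matrix products with $k$ columns take us from the indices $0,\dots,k-1$ to the indices $k,\dots,2k-1$. We do this for $k=1,2,4,\dots$, at total cost $\Ot(n^{2+o(1)})$.

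Finally, $c_t=2\varphi_{t-1}-\varphi_t$ is an integer vector, so it is found by rounding $2\hat\varphi_{t-1}-\hat\varphi_t$. Telescoping gives $\xi=\sum_{t=1}^b2^{-t}c_t+2^{-b}\varphi_b$, and we return the sum.
\end{proof}

Next we describe how the inverse changes. Let $\alpha,\alpha'$ be feasible, and write $G=G(\alpha)$, $G'=G(\alpha')$ and $\Delta=\Gamma'-\Gamma$. The resolvent identity gives $G'-G=G\Delta G'=G'\Delta G$. Hence
\begin{equation}
\label{eq:res}
(I-G\Delta)^{-1}=I+G'\Delta,\qquad (I-\Delta G)^{-1}=I+\Delta G',
\end{equation}
and both inverses have norm at most $2U$. Moreover $G'=\Phi_\Delta(G)$, where
\begin{equation}
\label{eq:wood}
\Phi_\Delta(X)=(I-X\Delta)^{-1}X=X+X_{VS}\,\Delta_{SS}\,(I-X_{SS}\Delta_{SS})^{-1}X_{SV}
\end{equation}
for any set $S$ containing the support of $\Delta$. The small inverse in \eqref{eq:wood} is the $S\times S$ block of $(I-X\Delta)^{-1}$. We will apply this update about $n/K$ times, which is more than the number of bits we keep. So we need rounding errors to accumulate additively.

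\begin{lm}
\label{lm:stable}
Let $\alpha^0,\dots,\alpha^J$ be feasible, with $J\le n$, and let $G_j,\Gamma_j$ be the corresponding matrices. Write $\Phi_{ij}=\Phi_{\Gamma_j-\Gamma_i}$ and let $\delta\le U^{-12}$. Suppose that $\|X_0-G_0\|\le\delta$, and that each later $X_j$ is chosen within $\delta$ of $\Phi_{j-1,j}(X_{j-1})$. Then these matrices are well defined, and $\|X_j-G_j\|\le16U^2(j+1)\delta$.
\end{lm}

\begin{proof}
Let $\Delta=\Gamma_j-\Gamma_i$, and let $\mathcal B_i$ be the ball of radius $1/(4U)$ around $G_i$. By \eqref{eq:res}, for $X\in\mathcal B_i$ the matrices $I-X\Delta$ and $I-\Delta X$ have inverses of norm at most $4U$. The identity
\[
\Phi_\Delta(X)-\Phi_\Delta(Y)=(I-X\Delta)^{-1}(X-Y)(I-\Delta Y)^{-1}
\]
shows that $\Phi_{ij}$ is $16U^2$-Lipschitz on $\mathcal B_i$. Also $I-\Phi_\Delta(X)\Delta'=(I-X\Delta)^{-1}(I-X(\Delta+\Delta'))$, which gives $\Phi_{\Delta'}\circ\Phi_\Delta=\Phi_{\Delta+\Delta'}$.

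Put $Y_0=G_0$ and $Y_i=\Phi_{i-1,i}(X_{i-1})$, and use induction on $j$. For $i<j$ both $X_i$ and $Y_i$ lie in $\mathcal B_i$, because $(16U^3+1)\delta\le1/(4U)$. In particular $Y_j$ is defined. Since $\Phi_{ij}(Y_i)=\Phi_{i-1,j}(X_{i-1})$, we have the telescoping sum
\[
X_j-G_j=\sum_{i=0}^j\big(\Phi_{ij}(X_i)-\Phi_{ij}(Y_i)\big).
\]
Each term has norm at most $16U^2\delta$; for $i=j$ the map is the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We keep a \emph{base} vector $\bar\alpha$, initially $\alpha^\emptyset$, and the set $S$ of agents lowered since the base was fixed. Let $\bar G,\bar\Gamma$ be the matrices of the base, and let $\Delta=\Gamma-\bar\Gamma$. We maintain approximations $X$ of $\bar G$ and $g$ of $\bar G\rho$, with $\Ot(p)$ bits per entry, as follows.

\begin{itemize}
\item \emph{Initialization.} Compute $X$ by Newton iteration, at cost $\Ot(n^{2.38}p)$.
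\item \emph{Refresh.} At the start of each phase and after each change of base, compute $g$ anew. Let $B=\diag(q)(I-\bar\Gamma P)$ and $r=\diag(q)\rho$. Both are integral, and $\|r\|\le6U^5\le H$ by Lemma~\ref{lm:inv}. The matrix $X$ gives an approximation of $B^{-1}=(I+\bar\Gamma\bar G)\diag(q)^{-1}$. Lemma~\ref{lm:lift} and one product with $P$ approximate $\bar G\rho=PB^{-1}r$ at cost $\Ot(n^{2+o(1)})$. The preprocessing is done once per base.
\item \emph{Move.} Only $\rho_i$ changes, by at most $3U$. Add the corresponding multiple of column $i$ of $X$ to $g$, and add $i$ to $S$. This costs $\Ot(np)$.
\item \emph{Change of base.} When $|S|=K$, replace $X$ by an approximation of $\Phi_\Delta(X)$ computed from \eqref{eq:wood}. Make the current $\alpha$ the base and empty $S$. This costs $\Ot(n^{2.061}p)$.
\item \emph{Query.} Return an approximation of
\begin{equation}
\label{eq:query}
g+X_{VS}\,\Delta_{SS}\,(I-X_{SS}\Delta_{SS})^{-1}g_S ,
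\end{equation}
inverting the small matrix from scratch. This costs $\Ot((K^{2.38}+nK)p)=\Ot(nKp)$.
\end{itemize}

We check the accuracy. With exact $X$ and $g$, expression \eqref{eq:query} equals $G(\alpha)\rho$ by \eqref{eq:wood}. Run Lemma~\ref{lm:lift} with $b=p+\lceil c_1\log_2U\rceil$, and carry out all other approximations within $\delta=2^{-b}U^{-c_2}$. Lemma~\ref{lm:stable} keeps $\|X-\bar G\|\le32U^3\delta$ throughout. For a large enough constant $c_2$, this meets the hypothesis of Lemma~\ref{lm:lift}. At most $n$ moves occur between refreshes, so it also keeps the errors of $X$ and $g$ below $2^{1-b}$. Every factor in \eqref{eq:query} has norm $U^{O(1)}$, including the inverse, whose norm is at most $4U$. The error of a query is therefore at most $2^{-b}U^{O(1)}$, with an exponent that does not depend on $c_1$. A large enough constant $c_1$ makes this at most $2^{-p-1}$.

There are $T=\Ot(n/p)$ phases, at most $n/K$ changes of base, and $\Ot(n)$ moves and queries. Each phase also needs one exact product $Ph$. Together with Lemma~\ref{lm:exact}, the total is
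\[
\Ot\Big(n^{2.38}p+\Big(\frac np+\frac nK\Big)n^{2+o(1)}+\frac nK\,n^{2.061}p+n^2Kp\Big).
\]
The four exponents are $2.615$, $2.765+o(1)$, $2.7658$ and $2.7652$.
\end{proof}

\subsection{Unbudgeted Opinion Maximization}

The reflection used in \cite{akpt} carries the bounds over.

\begin{cor}
All parts of Theorem~\ref{thm:main} hold for Exact Opinion Maximization.
\end{cor}

\begin{proof}
Since $(I-\Gamma P)\vec1=A\vec1$, replacing $s$ by $\vec1-s$ replaces every equilibrium $z(\alpha)$ by $\vec1-z(\alpha)$. It does not change $U$.
\end{proof}

\section{Hardness of Computing the Optimal Value}

By Example~\ref{eg:path}, Theorem~\ref{thm:main}(a) is optimal up to polylogarithmic factors when $m=O(n)$. That argument uses only the length of the output, and says nothing about the single number $\OPT$, which has $\Ot(n)$ bits. For this number we give a conditional bound.

The \emph{$k$-cycle hypothesis} \cite{ancona,lv} asserts that for every $\gamma>0$ there is a $k$ such that no randomized algorithm detects a $k$-cycle in directed graphs with $M$ edges in time $O(M^{2-\gamma})$.

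\begin{theorem}
\label{thm:hard}
Under the $k$-cycle hypothesis, there is no $\gamma>0$ for which $\OPT$ can be computed exactly in $\Ot(n^{2-\gamma})$ expected bit operations on weighted undirected networks with $m=O(n)$. This holds even if $\ell_i=u_i=1/2$ and $s_i\in\{0,1/2,1\}$ for all $i$.
\end{theorem}

\begin{proof}
Fix $k$. Take a directed graph on $[N]$ with $M$ edges, where $2\le N=O(M)$. Color the vertices at random with $\Z/k\Z$, and keep only the edges that increase the color by one \cite{ayz}. A given $k$-cycle survives with probability at least $k^{-k}$, and every remaining closed walk of length $k$ is a cycle. It therefore suffices to count closed walks of length $k$. We make this count a digit of a number that can be read from $\OPT$.

\emph{An acyclic graph.} Create nodes $(i,t)$ for $i\in[N]$ and $0\le t\le k$. Let $D=\lceil\log_2N\rceil$. For each $j$ and each $t\ge1$, connect the nodes $(i,t-1)$, where $i$ ranges over the in-neighbors of $j$, to $(j,t)$ by an in-tree. The tree has in-degrees at most two, and all of its leaves have depth exactly $D$. Add paths $a_1\to\dots\to a_N$ and $b_1\to\dots\to b_N$, and arcs $a_i\to(i,0)$ and $(i,k)\to b_i$. The result has $\nu=O(kM\log N)$ nodes, each of in-degree at most two.

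Write $a=a_1$ and $b=b_N$. A $k$-step walk from $i$ to $j$ corresponds to exactly one path from $a$ to $b$, of length $N+kD+1+i-j$. Let $C_{vv'}=1$ if $v'\to v$ is an arc, and $C_{vv'}=0$ otherwise. Let $\Lambda$ be the least power of two above $\max\{N^{k+1},4\nu\}$, and set $\xi=(I-C/\Lambda)^{-1}e_a$. Then
\[
\xi_b=\sum_{r\ge0}\Lambda^{-r}\cdot\#\{\text{paths of length $r$ from $a$ to $b$}\}.
\]
Each count is less than $\Lambda$. So digit number $N+kD+1$ of $\xi_b$ in base $\Lambda$ is the number of closed walks of length $k$.

\emph{A symmetric system.} Let $Z=(\Lambda I-C)^T(\Lambda I-C)$. Row $a$ of $C$ is zero, so $Z\xi=\Lambda^2e_a$. The rows of $\Lambda I-C$ have at most three nonzero entries, so $Z$ has $O(\nu)$. Put $\sigma_v=\sum_{v'\ne v}|Z_{vv'}|$. Then $\sigma_v\le\Lambda\nu+2\nu\le2\Lambda\nu$, and hence $Z_{vv}\ge\Lambda^2>2\sigma_v$.

\emph{The network.} We remove the signs with Gremban's double cover \cite{gremban}. Each node $v$ gives two agents $v^+$ and $v^-$. For $v\ne v'$, add edges of weight $6|Z_{vv'}|$ between the copies of equal sign if $Z_{vv'}<0$, and between the copies of opposite sign if $Z_{vv'}>0$. Join $v^+$ to $v^-$ with weight $2(Z_{vv}-2\sigma_v)$. Both copies have weighted degree $d_v=2(Z_{vv}+\sigma_v)$. Let $s_{a^+}=1$ and $s_{a^-}=0$, and let all other innate opinions be $1/2$.

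With all resistances equal to $1/2$, the equilibrium equations are $2d_iz_i-\sum_jw_{ij}z_j=d_is_i$. Substitute $z_{v^\pm}=1/2\pm\theta\xi_v$. Since $2d_v+2(Z_{vv}-2\sigma_v)=6Z_{vv}$, the left side at $v^\pm$ becomes $d_v/2\pm6\theta(Z\xi)_v$. So this vector is the equilibrium for $\theta=d_a/(12\Lambda^2)$.

All weights are even. Split $b^+$ into two agents, each receiving half the weight of every incident edge. Both then have the former opinion of $b^+$, and no other opinion changes. The network now has $n=2\nu+1$ agents and $O(n)$ edges, with $\log U=O(k\log M)$, and
\[
\OPT=\frac n2+\theta\,\xi_b .
\]
Building the network and extracting the digit take nearly linear time. An algorithm as in the statement would thus detect $k$-cycles in time $O(M^{2-\gamma/2})$ for every fixed $k$, where we may assume $\gamma<1$. This contradicts the hypothesis.
\end{proof}

\section{Related Work}

\spara{Susceptibility to Persuasion.} The problem is due to Abebe et al.\ \cite{akpt}. The closest algorithm to ours is the local search of Chan, Liang and Sozio \cite{cls,journal}. It starts from the upper bounds and makes irrevocable moves, and some of its variants certify each move from an approximate equilibrium. We use both features. What we add is the rescaled state of Lemma~\ref{lm:inv}, which stays short across all moves, and the resulting bounds on bit complexity. With a budget on the number of targeted agents, or on the total change, the problem is NP-hard \cite{akpt,chanlee}.

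\spara{Complementarity and Decision Processes.} The unbudgeted problem is a Markov decision process of optimal stopping type, and its monotone search is in essence Chandrasekaran's method for linear complementarity \cite{chandra}. Exact algorithms for general discounted processes are usually measured in arithmetic operations; see \cite{ye,gst}. Chen, Peng and Wang \cite{cpw} minimize a Laplacian quadratic form under nonnegativity constraints, to relative error $\eps$, in time $O(m\log^8n\log(1/\eps))$. Methods of this kind are much faster than ours when moderate accuracy is enough.

\spara{Exact Linear Algebra.} Producing the solution of one linear system digit by digit and then reconstructing fractions goes back to Dixon \cite{dixon} and Ursic and Patarra \cite{up}. Wan \cite{wan} does this with a numerical solver and short scaled residuals. Gleixner, Steffy and Wolter \cite{gsw} extend iterative refinement to linear programming, where each round solves a linear program approximately. Lemma~\ref{lm:lift} adapts Storjohann's technique \cite{storjohann} to real digits.

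\spara{Maintaining an Inverse.} Batching rank-one updates with rectangular multiplication follows Sankowski \cite{sankowski}. Gast, Gaujal and Khun \cite{ggk} use batched updates to compute Whittle and Gittins indices in $O(n^{2.53})$ arithmetic operations. Ghadiri, Peng and Vempala \cite{gpv} prove stability results for inverse maintenance in the same spirit as Lemma~\ref{lm:stable}. Theorem~\ref{thm:main}(c) combines such maintenance with lifting, so that $\Ot(n^{0.235})$ bits of the inverse suffice for decisions that depend on $\Ot(n)$ bits of the equilibrium.

\section{Conclusion}

For rational data of polylogarithmic length, the unbudgeted opinion problems can be solved exactly in a subcubic number of bit operations, and in $\Ot(mn)$ expected bit operations on undirected networks. On sparse undirected networks this is, in the worst case and up to polylogarithmic factors, the time needed to write the answer down.

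Several questions remain. For dense networks we do not know whether $n^{\omega+o(1)}$ bit operations suffice, as they do for a single linear system. Our lower bounds apply to the opinions and to their sum, so the optimal resistances alone might be easier to find. It would also be interesting to extend Theorem~\ref{thm:hard} to unweighted graphs.

\end{document}
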